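# On $l_1$ Median Covariance Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector time series can be segmented by fitting a piecewise constant matrix to the outer products of the samples, with the unsquared Frobenius norm applied to both residuals and changes. This convex problem, written down by Wahlberg, Rojas and Annergren, fits a median rather than a covariance. We ask whether it can therefore overlook a change in covariance. For Gaussian data we show that the median determines the covariance, which is recovered by a convex problem in the canonical parameter. The main result is that the median preserves the Fisher–Rao size of every change up to an absolute factor, in all dimensions and for all spectra. We also bound the error of the filter on each segment. The bound tolerates outliers and does not depend on the dimension or on the data in other segments.

## I. Introduction

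Total variation penalties turn the segmentation of a time series into a convex problem. Wahlberg, Rojas and Annergren [14] showed that the penalized likelihood estimate of a scalar variance is a least squares fit to the squared data; see [3] for related results in one-parameter exponential families. Their argument does not extend to vectors, for which they suggest a direct fit to the matrices $y_ty_t^T$. As printed, that last problem does not square its residuals. We take it as printed. Its tuning parameter is then free of units, but its target is no longer the covariance $\Sigma$.

The target is the geometric median $\Gamma(\Sigma)$ of $yy^T$, known as the median covariation matrix [2], [8]. Kraus and Panaretos [8] showed that it has the eigenvectors of $\Sigma$, and conjectured that their order is preserved; see [2, Section 2.1]. The methods in [5], [6] reconstruct $\Sigma$ by numerically solving an equation between the two spectra. To our knowledge, existence, uniqueness and stability of the solution have not been proved. We prove all three for Gaussian vectors, together with the conjectured ordering.

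Scalar total variation filters with absolute loss are analyzed in [4], [9], [16], and the vector filter with squared loss in [15]. Bounds for a single geometric median are given in [11]. Our bound covers the matrix filter with unsquared loss, including nearly rank-one covariances, for which the data lie close to a line.

Section II defines the problem, and Section III inverts the median. Section IV compares it with the covariance, and Section V treats the filter. An example, two extensions and conclusions follow in Sections VI–VIII.

## II. Problem Statement

Let $y_t\in\mathbb R^n$, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. **All constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute.** The filter is

$$
\underset{G_1,\dots,G_N}{\text{minimize}}\quad\sum_{t=1}^N\|y_ty_t^T-G_t\|+\lambda\sum_{t=2}^N\|G_t-G_{t-1}\| \tag{1}
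$$

over symmetric matrices. Minimizers exist by coercivity. They are positive semidefinite, since projection onto that cone increases no term and strictly reduces the residual of any matrix that it moves.

For $y\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, put $f(G)=E\|yy^T-G\|$. The law of $yy^T$ has no atoms and is not carried by a line, so $f$ is differentiable and strictly convex. Its minimizer $\Gamma(\Sigma)$ is the unique solution of

$$
E\,\frac{yy^T-G}{\|yy^T-G\|}=0. \tag{2}
$$

Evaluating the quadratic form of (2) at a nonzero vector shows that $\Gamma(\Sigma)\succ0$. Uniqueness gives

$$
\Gamma(\tau O\Sigma O^T)=\tau O\,\Gamma(\Sigma)O^T \tag{3}
$$

for $\tau>0$ and orthogonal $O$. Taking coordinate reflections shows that $\Gamma(\Sigma)$ is diagonal when $\Sigma$ is.

We measure changes by
$$d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|.$$
This is the geodesic distance of the metric $\|A^{-1/2}\dot AA^{-1/2}\|$, and is $\sqrt2$ times the Fisher–Rao distance of the zero-mean Gaussian family.

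We use three standard facts.

- **(F1)** A nonzero polynomial $q$ of degree at most two in a Gaussian vector satisfies $\|q\|_4\le3\|q\|_2$ [7] and $P(|q|\le\epsilon\|q\|_2)\lesssim\sqrt\epsilon$ [1].
- **(F2)** For a bounded smooth function $F$ of a Gaussian vector with covariance at most $I$, we have $E|F-EF|\le\frac\pi2E|\nabla F|$ [13].
- **(F3)** The empirical distribution function of $k$ independent, identically distributed real variables has uniform error above $r/\sqrt k$ with probability at most $2e^{-2r^2}$ [10].

## III. Covariance Recovery

As in [14], use the canonical parameter $H=-\frac12\Sigma^{-1}$. For fixed $G\succ0$, the denominator in (2) can be absorbed into the base measure of the exponential family. This leads to

$$
\underset{H\prec0}{\text{minimize}}\quad\Psi_G(H)=\int_{\mathbb R^n}\frac{\exp\langle H,yy^T-G\rangle}{\|yy^T-G\|}\,dy. \tag{4}
$$

The denominator is bounded away from zero because $G$ has rank at least two.

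**Theorem 1.** *The map $\Gamma$ is a smooth diffeomorphism of the positive definite cone onto itself. Problem (4) is strictly convex and has a minimizer $H$, and $\Gamma^{-1}(G)=-\frac12H^{-1}$.*

**Proof:** Put $X=yy^T-G$, $D=\|X\|$ and $U=X/D$. The matrices $X$ span the symmetric matrices, so $\Psi_G$ is strictly convex. Its gradient is a positive multiple of the left side of (2). Thus $H$ minimizes (4) exactly when $\Gamma(-\frac12H^{-1})=G$.

For existence, extend $\Psi_G$ to $H\preceq0$, allowing the value $+\infty$. It is lower semicontinuous by Fatou's lemma. On the ball $|y|^2\le\lambda_{\min}(G)/2$, the exponent is at least $\lambda_{\min}(G)\|H\|/2$. Hence $\Psi_G$ is coercive and has a minimizer $H\preceq0$ of finite value.

Suppose that $H$ is singular. Then $\int e^{y^THy}dy=\infty$, and $|y|^2/D\to1$ at infinity. As $\epsilon\downarrow0$, monotone convergence gives $\Psi_G(H-\epsilon I)\to\Psi_G(H)$ and
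$$
\frac{d}{d\epsilon}\Psi_G(H-\epsilon I)=(\operatorname{tr}G)\Psi_G(H-\epsilon I)-\int\frac{|y|^2}{D}e^{\langle H-\epsilon I,X\rangle}dy\to-\infty.
$$
This contradicts minimality. So $H\prec0$, and $\Gamma$ is bijective.

The left side of (2) is smooth in $(H,G)$. At a zero, its partial derivatives are $E[D\,U\otimes U]$ and $-E[(\mathrm{Id}-U\otimes U)/D]$. Both are definite, so the implicit function theorem applies in both directions. **Q.E.D.**

By (3) and injectivity, $\Gamma^{-1}$ also preserves diagonal matrices. In an eigenbasis of $G$, problem (4) therefore has only $n$ unknowns.

## IV. Bias and Distortion

Theorem 1 leaves open whether a large change in $\Sigma$ can produce a tiny change in $\Gamma$. We now exclude this.

By (3), assume $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n$ and $\operatorname{tr}\Sigma=1$. Write $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ and
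$$X=yy^T-\Gamma,\qquad D=\|X\|,\qquad w=1/D,\qquad\Lambda=Ew.$$
Since $ED\le f(0)=1$, we have $\Lambda\ge1$. Equation (2) reads $E[wy_i^2]=\Lambda\gamma_i$.

A prime on a vector or matrix deletes the first coordinate. With $u=y_1^2$, $v=|y'|^2$ and $b=\|X'\|$,

$$
D^2=|y|^4-2\sum_i\gamma_iy_i^2+\|\Gamma\|^2=(u-\gamma_1)^2+2uv+b^2. \tag{5}
$$

**Theorem 2.** *The differences $\gamma_i-\gamma_j$ and $\sigma_i-\sigma_j$ have the same sign. Moreover,*
$$\Gamma\prec\Sigma,\qquad\operatorname{tr}(I-\Sigma^{-1}\Gamma)\le5,\qquad\gamma_1\ge\sigma_1/16.$$

Thus the relative biases in all $n$ directions add up to at most five.

**Proof:** *Order.* Let $\pi$ exchange coordinates $i$ and $j$, and let $p$ be the density of $y$. Then
$$
0\le f(\pi\Gamma\pi)-f(\Gamma)=\tfrac12\int[D(\pi y)-D(y)]\,[p(y)-p(\pi y)]\,dy.
$$
The two brackets have the signs of $(\gamma_i-\gamma_j)(y_i^2-y_j^2)$ and $(\sigma_i-\sigma_j)(y_i^2-y_j^2)$. Hence $(\gamma_i-\gamma_j)(\sigma_i-\sigma_j)\ge0$. By (3) and injectivity, $\gamma_i=\gamma_j$ exactly when $\sigma_i=\sigma_j$.

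The best rank-one approximation of $\Gamma$ therefore has error $\|\Gamma'\|$. Testing $X'$ on the direction of $y'$ bounds $b$ from below. Together these give

$$
D\ge\|\Gamma'\|\ge\gamma_2,\qquad b\ge v-\gamma_2,\qquad D\ge v/2. \tag{6}
$$

*Upper bound.* Condition on $y'$, regard $D$ as a function of $u$, and put $g(u)=(u-\gamma_1)/D(u)$. Suppose $\gamma_1\ge\sigma_1$. The density of $u$ is proportional to $u^{-1/2}e^{-u/(2\gamma_1)}k(u)$, where $k$ is nonincreasing and $k(\gamma_1)=1$. In particular, $gk\le g$.

Let $h(u)=\sqrt u\,e^{-u/(2\gamma_1)}$, and let $u_-<\gamma_1<u_+$ be the two points with a given value of $h$. Substitution gives
$$
\int_0^\infty g(u)u^{-1/2}e^{-u/(2\gamma_1)}du=2\gamma_1\int_0^{h(\gamma_1)}\Big(\frac1{D(u_+)}-\frac1{D(u_-)}\Big)dh.
$$
For $0<x<\gamma_1$ we have $h(\gamma_1+x)>h(\gamma_1-x)$, because $\operatorname{artanh}z>z$ on $(0,1)$. Hence $u_+-\gamma_1>\gamma_1-u_-$, and (5) gives $D(u_+)>D(u_-)$. So $E[g\mid y']<0$, contradicting (2). This argument does not use the ordering, so it applies to every coordinate.

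*Trace.* Gaussian integration by parts gives
$$\Lambda(1-\gamma_i/\sigma_i)=-E[y_i\partial_iw]=2E[y_i^2(|y|^2-\gamma_i)w^3].$$
By (5) and (6),
$$\sum_{i\ge2}y_i^2(|y|^2-\gamma_i)=uv+b^2+\langle\Gamma',X'\rangle\le2D^2.$$
The indices $i\ge2$ thus contribute at most four to the trace. The first contributes less than one.

*Lower bound.* We have $D(0)^2=\gamma_1^2+b^2$ and $v-\gamma_1\le D(0)$. Hence $D(u)\le D(0)+u\le D(0)(1+u/\gamma_1)$. For $u<\gamma_1$, (5) gives $|g(u)|\le\gamma_1/D(0)$. Consequently
$$g(u)\ge\frac{\gamma_1}{D(0)}\Big(\tfrac{15}{17}\mathbf 1\{u\ge16\gamma_1\}-\mathbf 1\{u<\gamma_1\}\Big).$$
If $\gamma_1<\sigma_1/16$, the first event has probability above $0.31$ and the second below $0.2$. Then $E[g\mid y']>0$, contradicting (2). **Q.E.D.**

The mean weight $\Lambda$ diverges as $\Sigma$ approaches rank one. The next two lemmas remain uniform in that limit.

**Lemma 1.** *The following bounds hold:*

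1. $\|E[w\mid y']\|_2\lesssim\Lambda$;
2. $\|E[X_{11}w^3\mid y']\|_2\lesssim\Lambda$;
3. $E[(D^2-X_{11}^2)w^3]\lesssim1$;
4. $\sigma_2^2\Lambda\lesssim\sigma_1^2$;
5. $\|wX_{11}\|_2\lesssim\sigma_1$.

*For polynomials $q$ of degree at most two,*

$$
E[wq(y)^2]\gtrsim Eq(y)^2,\qquad E[wq(y')^2]\asymp\Lambda\,Eq(y')^2. \tag{7}
$$

**Proof:** Suppose first that $\sigma_1\le1/10$. Concavity gives $\log(1+2t\sigma_j)\ge10\sigma_j\log(1+t/5)$, so
$$Ev^{-4}=\tfrac16\int_0^\infty t^3Ee^{-tv}dt\le\tfrac16\int_0^\infty t^3(1+t/5)^{-9/2}dt\lesssim1.$$
All five bounds follow from $w\le2/v$, $|X_{11}|\le D$ and the independence of $u$ and $v$.

Now let $\sigma_1>1/10$, so that $1/160\le\gamma_1\le1$. Bound 5 is immediate. Outside $W=[\gamma_1/2,3\gamma_1/2]$, and at its endpoints, $w\lesssim1$. On $W$, the density of $u$ is comparable to one and has bounded derivative. There, with $\rho^2=v+b^2$, we also have $D^2-X_{11}^2\asymp\rho^2$. It follows that
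$$\int_Ww\,du\lesssim\psi:=1+\log_+(1/v),\qquad\int_W\rho^2w^3du\lesssim1.$$
This proves bound 3 and $E[w\mid y']\lesssim\psi$. Since $X_{11}w^3=-\partial_uw-vw^3$, integration by parts on $W$ also gives $|E[X_{11}w^3\mid y']|\lesssim\psi$.

Put $s=Ev=1-\sigma_1$. From $Ee^{-tv}\le(1+2ts)^{-1/2}$ we get $P(v\le\epsilon s)\le e\sqrt\epsilon$. Hence $\|\psi\|_2\lesssim1+\log(1/s)$.

Conversely, $v\le2s$ with probability at least $1/2$. On that event $\rho^2\le11s$, since $b\le v+s$. Thus
$$\Lambda\gtrsim\int_0^{1/320}(x^2+s)^{-1/2}dx.$$
Together with $\Lambda\ge1$ and the upper bound above, this gives $\Lambda\asymp1+\log(1/s)$. Bounds 1 and 2 follow, and so does bound 4 because $\sigma_2\le s$.

The first part of (7) follows from (F1), since $w\ge1/(|y|^2+1)\ge1/5$ with probability at least $3/4$. For the second, put $\bar w=E[w\mid y']$. Cauchy–Schwarz gives
$$
\epsilon^2\|q\|_2^2\Big(\Lambda-\|\bar w\|_2\,P(|q|\le\epsilon\|q\|_2)^{1/2}\Big)\le E[\bar wq^2]\le\|\bar w\|_2\|q\|_4^2.
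$$
Apply bound 1 and (F1) with a small absolute $\epsilon$. **Q.E.D.**

**Lemma 2.** *There is an absolute $c_0\in(0,1)$ such that, for every symmetric $\delta$,*
$$\Phi(\delta):=f(\Gamma+\delta)-f(\Gamma)\ge c_0\min(\|\delta\|^2,\|\delta\|).$$

**Proof:** Fix $\|V\|=1$ and put $\phi(\eta)=f(\Gamma+\eta V)$. This function is convex and continuously differentiable, with $\phi'(0)=0$.

For all but finitely many $\eta\in[0,1]$, the matrix $G=\Gamma+\eta V$ is nonsingular. Fix such an $\eta$, and set $D_G=\|yy^T-G\|$ and $k=\langle yy^T-G,V\rangle/D_G$. Then
$$\phi'=-Ek,\qquad\phi''=E[(1-k^2)/D_G].$$
Since $ED_G\le2$, Cauchy–Schwarz gives $\mu:=E(1-k^2)\le\sqrt{2\phi''}$.

Let $F=(3k-k^3)/2$. From $|\nabla k|\le2|y|/D_G$ we obtain $|\nabla F|\le3|y|(1-k^2)/D_G$. For $|y|\ge2$ we have $D_G\ge|y|^2-2\ge|y|$. Hence $E|\nabla F|\le6\phi''+3\mu$.

Also $|F|\ge k^2$ and $|F-k|\le(1-k^2)/2$. By (F2),
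$$1-|\phi'|-\tfrac32\mu\le E|F|-|EF|\le\tfrac\pi2(6\phi''+3\mu).$$
Therefore $\phi''\ge c$ whenever $\phi'\le1/2$. Taking $c\le1/2$, we get $\phi'(\eta)\ge c\min(\eta,1)$ for all $\eta\ge0$. Integration proves the lemma. **Q.E.D.**

We can now compare the sizes of changes.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every $n\ge2$ and all $\Sigma,\tilde\Sigma\succ0$,*
$$c\,\Sigma\preceq\Gamma(\Sigma)\prec\Sigma,\qquad c\,d(\Sigma,\tilde\Sigma)\le d\big(\Gamma(\Sigma),\Gamma(\tilde\Sigma)\big)\le C\,d(\Sigma,\tilde\Sigma).$$

**Proof:** For $i\ge2$, (7) with $q=y_i$ gives $\gamma_i\gtrsim\sigma_i$. With Theorem 2, this proves the first claim. For the second, we bound the differential of $\Gamma$ from both sides.

*Diagonal directions.* Write $\dot\sigma_i=\sigma_i\alpha_i$, $\dot\gamma_i=\sigma_i\beta_i$, $x=(X_{ii})_i$ and $\xi=\Sigma^{-1}x$. Differentiating $E[wx]=0$ gives
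$$
\tfrac12B\alpha=K\beta,\qquad B=E[w\xi\xi^T],\quad K=\Sigma^{-1}J\Sigma,\quad J=\Lambda I-E[w^3xx^T].
$$
Here $J$ is the Hessian of $f$ on diagonal matrices, so Lemma 2 gives $2c_0I\preceq J\preceq\Lambda I$. The trace bound in Theorem 2 gives
$$2|a|^2\le E(a^T\xi)^2\le7|a|^2\qquad(a\in\mathbb R^n).$$

Partition the indices into $\{1\}$ and $\{2,\dots,n\}$. For $M=B$ and $M=K$, we claim that
$$M_{11},\quad M_{12},\quad M_{21}/\Lambda,\quad M_{22}/\Lambda,\quad(M_{22}/\Lambda)^{-1}$$
have operator norms $\lesssim1$, and that the Schur complement $M_{11}-M_{12}M_{22}^{-1}M_{21}$ is $\gtrsim1$.

For $B$, (7) gives $B\succeq cI$ and $c\Lambda I\preceq B_{22}\preceq C\Lambda I$. Bound 5 of Lemma 1 controls its first row and column. This proves the claim for $B$.

The Schur complement of $K$ equals that of $J$, so it is at least $2c_0$. Bound 3 gives $K_{11}=J_{11}\lesssim1$. Bound 4 gives
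$$|K_{12}|\le(\sigma_2/\sigma_1)\sqrt{J_{11}\Lambda}\lesssim1.$$
Since $K_{21}=-\sigma_1E[w^3X_{11}\xi']$, bound 2 gives $|K_{21}|\lesssim\Lambda$.

For the last block, put $Q=E[w^3x'x'^T]/\Lambda$ and $R=(\Sigma')^{-1}Q$. Using $|x'|\le D$, $w\le1/\gamma_2$ and bound 1,
$$\|R\|_{\rm op}\le\sup_{|a|=1}\frac{E[w|a^T\xi'|]}{\gamma_2\Lambda}\lesssim\frac1{\sigma_2}.$$
Further, $I-Q=J_{22}/\Lambda$ and $\operatorname{tr}Q\le J_{11}/\Lambda$. Thus
$$\lambda_{\min}(I-Q)\ge\max(2c_0/\Lambda,\,1-C/\Lambda)\gtrsim1.$$
The claim for $K$ now follows from
$$K_{22}/\Lambda=I-R\Sigma',\qquad(K_{22}/\Lambda)^{-1}=I+R(I-Q)^{-1}\Sigma'.$$

Divide the last $n-1$ rows of $B$ and $K$ by $\Lambda$. By block inversion, both resulting matrices and their inverses are bounded. Hence $|\alpha|\asymp|\beta|$. Since $\gamma_i\asymp\sigma_i$, the diffeomorphism $(\log\sigma_i)\mapsto(\log\gamma_i)$ of $\mathbb R^n$ is bi-Lipschitz with absolute constants.

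*Off-diagonal directions.* Suppose that the eigenvalues are distinct. For $i<j$, put $g=\log(\gamma_i/\gamma_j)$ and $h=\log(\sigma_i/\sigma_j)$. The bi-Lipschitz bound, applied to a spectrum and the same spectrum with $i,j$ exchanged, gives $g\asymp h$. We also have $|g-h|\lesssim1$.

By (3), the differential multiplies the $(i,j)$ entry by $(\gamma_i-\gamma_j)/(\sigma_i-\sigma_j)$. In the metrics at $\Sigma$ and $\Gamma$, the stretch factor is
$$\frac{\sinh(g/2)}{\sinh(h/2)}\asymp1.$$
These directions are orthogonal to each other and to the diagonal in both metrics. So the differential changes all lengths by a factor $\asymp1$. Continuity covers repeated eigenvalues. Applying $\Gamma$ and $\Gamma^{-1}$ to shortest curves completes the proof. **Q.E.D.**

## V. Covariance Segmentation

Let $\mathcal I\subset\{1,\dots,N\}$ be an interval of length $L$, and let $y_t^0$, $t\in\mathcal I$, be independent $\mathcal N(0,\Sigma)$ vectors. Fix $0<\epsilon\le1/2$ and put $\ell=\log(2L/\epsilon)$ and $a=4\sqrt\ell$.

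Problem (1) is scale equivariant, so in the proofs we keep $\operatorname{tr}\Sigma=1$. Set
$$X_t=y_t^0(y_t^0)^T-\Gamma,\qquad\Phi_t(\delta)=\|X_t-\delta\|-\|X_t\|,$$
so that $E\Phi_t=\Phi$.

**Lemma 3.** *With probability at least $1-\epsilon$, the following hold on every subinterval of $\mathcal I$, relabelled $1,\dots,M$.*

*(i) At most $M/6+a\sqrt M$ indices have $\|X_t\|>6$.*

*(ii) Suppose that $\omega_0,\dots,\omega_M,\beta\ge0$ satisfy*

$$
a\sqrt{j-i}\le\omega_i+\omega_j+\beta(j-i),\qquad0\le i<j\le M. \tag{8}
$$

*Then, for all $\delta_1,\dots,\delta_M$, with $\delta_0=\delta_{M+1}=0$,*
$$\sum_{t=1}^M(\Phi-\Phi_t)(\delta_t)\le\sum_{t=0}^M\omega_t\|\delta_{t+1}-\delta_t\|+\beta\sum_{t=1}^M\|\delta_t\|.$$

**Proof:** Since $E\|X_t\|\le1$, Markov's and Hoeffding's inequalities show that (i) fails with probability at most $L^2e^{-2a^2}\le\epsilon/2$.

For (ii), use the classical identity $\|A\|=\sqrt{\pi/2}\,E_g|\langle g,A\rangle|$, where $g$ is standard Gaussian in the space of symmetric matrices. For fixed $g$, put $x_t=\langle g,X_t\rangle$, $\theta_t=\langle g,\delta_t\rangle$ and
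$$\zeta_t(s)=\mathbf 1\{x_t\le s\}-P(x_t\le s).$$
Let $R_g$ be the supremum of $|\sum_{i<t\le j}\zeta_t(s)|/\sqrt{j-i}$ over $s$ and all subintervals of $\mathcal I$.

By (F3), $Ee^{R_g^2}\le3L^2$. Jensen's and Markov's inequalities then give $E_gR_g^2\le\log(6L^2/\epsilon)\le2\ell$ with probability at least $1-\epsilon/2$.

The centered version of $\sum_t(|x_t-\theta_t|-|x_t|)$ equals
$$2\int_0^\infty\sum_{\theta_t>s}\zeta_t(s)\,ds-2\int_{-\infty}^0\sum_{\theta_t<s}\zeta_t(s)\,ds.$$
Split each level set into maximal intervals $(i,j]$ and apply (8). An index $t$ is an endpoint for a set of levels of measure $|\theta_{t+1}-\theta_t|$. The absolute value of the expression is therefore at most
$$\frac{2R_g}a\Big(\sum_{t=0}^M\omega_t|\theta_{t+1}-\theta_t|+\beta\sum_{t=1}^M|\theta_t|\Big).$$
Multiply by $\sqrt{\pi/2}$, average over $g$ and apply Cauchy–Schwarz. The resulting factor is $2\sqrt{\pi\ell}/a<1$. **Q.E.D.**

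**Theorem 4.** *With probability at least $1-\epsilon$, the following holds for every $\lambda>0$ and every record $y_1,\dots,y_N$ that agrees with $y^0$ on all but $m\le\lambda/2$ indices of $\mathcal I$. Every minimizer $\widehat G$ of (1) satisfies*
$$
\sum_{t\in\mathcal I}\min\Big\{1,\frac{\|\widehat G_t-\Gamma(\Sigma)\|^2}{(\operatorname{tr}\Sigma)^2}\Big\}\lesssim\mathcal E:=\frac{\lambda^2}L+\frac{L\ell^2}{\lambda^2}+\ell^2+m.
$$

The outliers and all data outside $\mathcal I$ are arbitrary, and may depend on $y^0$. The last step of the proof uses the interpolating-vector technique, as developed in [12].

**Proof:** Work on the event of Lemma 3. We may assume $\mathcal E\le\eta L$ for a small absolute $\eta$, since otherwise the claim is trivial. Then $\lambda/L$ and $\ell/\lambda$ are at most $\sqrt\eta$, while $\ell/L$ and $m/L$ are at most $\eta$.

Label $\mathcal I$ by $1,\dots,L$, and put $\delta_t=\widehat G_t-\Gamma$ and $r_t=\|\delta_t\|$. The optimality conditions give matrices $Z_t$ with $\|Z_t\|\le\lambda$ and two properties. First, $S_t=Z_t-Z_{t-1}$ is a subgradient of the residual norm at time $t$. Second, $Z_t$ is $\lambda$ times the unit direction of $\delta_{t+1}-\delta_t$ whenever that difference is nonzero. At the two ends of the record, $Z=0$.

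*Step 1: the ends of the segment.* Let $1,\dots,k$ be the maximal initial run with $r_t>12$, and put $V_t=\delta_t/r_t$ there. If sample $t$ is unchanged and $\|X_t\|\le6$, then $\langle S_t,V_t\rangle\ge1/2$. In every case $\langle S_t,V_t\rangle\ge-1$.

The gradient of the norm is monotone, so $\langle Z_{t-1},V_t-V_{t-1}\rangle\ge0$ within the run. For $k\ge1$, summation and Lemma 3(i) give

$$
\langle Z_k,V_k\rangle\ge-\lambda+\tfrac k2-\tfrac32\big(\tfrac k6+a\sqrt k+m\big)\ge-\lambda+\tfrac k8-\kappa, \tag{9}
$$

where $\kappa=5a^2+2m$. In particular, $k\le8(2\lambda+\kappa)\le L/4$.

Choose $A$ on the line segment from $\delta_k$ to $\delta_{k+1}$ with $\|A\|=12$. Monotonicity gives $\langle Z_k,A\rangle\ge12\langle Z_k,V_k\rangle$. Also $\|\delta_{k+1}-A\|\ge12-r_{k+1}$. By (9),

$$
-\langle Z_k,\delta_{k+1}\rangle=-\langle Z_k,A\rangle-\lambda\|\delta_{k+1}-A\|\le\lambda r_{k+1}-k+12\kappa. \tag{10}
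$$

The final bound is trivially true for $k=0$. The same argument, reversed in time, applies to the final run, of length $k^*$. Delete both runs and relabel the remaining indices $1,\dots,M$. Then $M\ge L/2$ and $r_1,r_M\le12$.

*Step 2: the basic inequality.* Put $\Delta_t=\|\delta_{t+1}-\delta_t\|$ and $T=\sum_{t=1}^{M-1}\Delta_t$. Summation by parts gives
$$\sum_{t=1}^M\langle S_t,\delta_t\rangle=\langle Z_M,\delta_M\rangle-\langle Z_0,\delta_1\rangle-\lambda T.$$
At unchanged samples, convexity gives $\Phi_t(\delta_t)\le\langle S_t,\delta_t\rangle$. At an outlier this fails by at most $2r_t\le r_1+r_M+T$. With $\bar\lambda=\lambda-m\ge\lambda/2$, inequality (10) and its time reversal yield

$$
k+k^*+\sum_{t=1}^M\Phi_t(\delta_t)\le\bar\lambda(r_1+r_M-T)+C(\ell+m). \tag{11}
$$

*Step 3: the noise.* Set $t_0=(2a/c_0)^2$ and
$$\omega_t=\min\big\{\bar\lambda,\ a\sqrt{t_0+\min(t,M-t)}\big\},\qquad\beta=\frac{2a}{\sqrt M}+\frac{a^2}{\bar\lambda}.$$
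To check (8), let $h=j-i$. If $h\ge M/4$, the first term of $\beta$ suffices. If either weight equals $\bar\lambda$, use $a\sqrt h\le\bar\lambda+a^2h/\bar\lambda$. In the remaining case, one of $i,j$ is at distance at least $h$ from both $0$ and $M$, and its weight suffices.

Add Lemma 3(ii) to (11), noting that $\omega_0=\omega_M\lesssim\ell$. Define $q_t=(2t/M-1)(\bar\lambda-\omega_t)$. Then
$$
\sum_{t=1}^{M-1}(\bar\lambda-\omega_t)\Delta_t\ge\sum_{t=1}^{M-1}q_t(r_{t+1}-r_t)=(\bar\lambda-\omega_0)(r_1+r_M)-\sum_{t=1}^M(q_t-q_{t-1})r_t.
$$
With Lemma 2, we obtain
$$k+k^*+c_0\sum_t\min(r_t^2,r_t)\le\sum_te_tr_t+C(\ell+m),$$
where
$$e_t=|q_t-q_{t-1}|+\beta\le\frac{2\lambda}M+\frac a{2\sqrt{t_0+\min(t-1,M-t)}}+\beta.$$
The middle term is at most $c_0/4$, and the others are $\lesssim\sqrt\eta$. So $e_t\le c_0/2$ for small $\eta$, which implies
$$e_tr_t\le\tfrac{c_0}2\min(r_t^2,r_t)+e_t^2/(2c_0).$$
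Finally,
$$\sum_te_t^2\lesssim\lambda^2/L+a^2\log(2L)+La^4/\lambda^2\lesssim\mathcal E.$$
Hence $k+k^*+\sum_t\min(1,r_t^2)\lesssim\mathcal E$. **Q.E.D.**

Define $\widehat\Sigma_t=\Gamma^{-1}(\widehat G_t)$ if $\widehat G_t\succ0$, and $\widehat\Sigma_t=I$ otherwise. Let $\chi=\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma)$.

**Corollary.** *On the event of Theorem 4,*
$$\sum_{t\in\mathcal I}\min\{1,d(\widehat\Sigma_t,\Sigma)^2\}\lesssim\chi^2\mathcal E.$$
*Suppose that this event holds on two adjacent segments with covariances $\Sigma\ne\tilde\Sigma$. If $\widehat G$ is constant on a window containing $h$ samples from each, then*
$$h\lesssim\frac{\chi^2\mathcal E+\tilde\chi^2\tilde{\mathcal E}}{\min\{1,d(\Sigma,\tilde\Sigma)^2\}}.$$

**Proof:** Theorem 3 gives $\|\Gamma^{-1/2}\delta_t\Gamma^{-1/2}\|\lesssim\chi r_t$. If this norm is at most $1/2$, then $\widehat G_t\succ0$ and
$$d(\widehat\Sigma_t,\Sigma)\lesssim d(\widehat G_t,\Gamma)\lesssim\chi r_t.$$
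Otherwise $1\lesssim\chi^2\min(1,r_t^2)$. Summing proves the first claim. For the second, the common estimate on the window is at distance at least $d(\Sigma,\tilde\Sigma)/2$ from one of the two covariances. **Q.E.D.**

For bounded condition number, $m=0$ and $\lambda\asymp\sqrt L$, the first bound is of order $n^2\ell^2$. Up to logarithms, this is the number of parameters on the segment.

## VI. Example

Take four segments of length $L$ with covariances $\tau_1I,\dots,\tau_4I$, and let $\lambda=\sqrt L$. By Theorem 2, the medians are $\rho_n\tau_jI$, where $1-5/n\le\rho_n<1$. With probability at least $1-4\epsilon$, the sum in Theorem 4 is $\lesssim\log^2(2L/\epsilon)$ on every segment. One value of $\lambda$ thus serves for all dimensions and all levels $\tau_j$.

The choice of norm matters. Replace the Frobenius residual by the nuclear norm, and put $e=y/|y|$. Since $2ee^T-I$ has operator norm one,
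$$E\|yy^T-G\|_*\ge E|y|^2+\langle I-2E[ee^T],G\rangle,$$
with equality at $G=0$. For $\Sigma=\tau I$ and $n\ge3$, we have $I-2E[ee^T]=(1-2/n)I\succ0$. So zero is the unique positive semidefinite minimizer. By continuity, this remains true on an open cone of covariances. The nuclear-norm median is therefore the same on all four segments.

## VII. Two Extensions

### A. Simultaneous Mean and Covariance

Consider a minimal exponential family with densities proportional to $e^{\langle\theta,T\rangle}$ relative to a measure $\mu$, where $T$ has no atoms. Suppose that $G$ is a geometric median of $T$ under both $\theta$ and $\tilde\theta$. Subtracting the two suitably scaled optimality conditions gives
$$\int\frac{\langle\theta-\tilde\theta,T-G\rangle}{\|T-G\|}\Big(e^{\langle\theta,T-G\rangle}-e^{\langle\tilde\theta,T-G\rangle}\Big)d\mu=0.$$
The integrand is nonnegative, so minimality forces $\theta=\tilde\theta$. In particular, the geometric median of $(y,yy^T)$ determines both the mean and the covariance of a Gaussian vector.

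### B. Heavy Tails

Fix $\nu>0$, and let $y$ have Student density proportional to $(\nu+y^TPy)^{-k}$, where $k=(n+\nu)/2$ and $P\succ0$. Define the median by minimizing $E(\|yy^T-G\|-\|yy^T\|)$. It still satisfies (2) and is positive definite.

Suppose that $P$ and $\tilde P$ give the same median $G$. Put
$$A(y)=\frac{\nu+y^TPy}{\nu+\langle P,G\rangle},$$
and define $\tilde A$ likewise. The difference $A-\tilde A$ is linear in $yy^T-G$, so (2) gives
$$\int\frac{(A-\tilde A)(A^{-k}-\tilde A^{-k})}{\|yy^T-G\|}\,dy=0.$$
The integrand is nonpositive, hence $A=\tilde A$. Setting $y=0$ equates the denominators, and then $P=\tilde P$. The median thus identifies the scatter matrix even for Cauchy data.

## VIII. Conclusions

The unsquared covariance fit of [14] estimates a reparametrization of the Gaussian covariance. This reparametrization is inverted by a convex problem, and it distorts Fisher–Rao distances by at most an absolute factor. After inversion, the filter estimates the covariances and locates their changes, with no restriction on the ratio between the scales of the segments.

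The constants have not been optimized. The two extensions establish identifiability only, and the error bounds are proved for zero-mean Gaussian data with outliers.
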